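# A Sharp Approximation Threshold for Closed-Loop Information Planning with Linear Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential information planners usually choose each measurement greedily, because the optimal closed-loop policy requires dynamic programming over all future observations. We determine the worst-case cost of this substitution when latent nodes in $\mathbb R^d$ are visited in a predetermined order and each is measured by one of several linear sensors with Gaussian noise. For every prior with finite second moments, greedy planning obtains at least $1/d$ of the mutual information obtained by the optimal closed-loop policy. For every $d\ge2$, no randomized polynomial-time planner guarantees a larger constant fraction unless BPP = PSPACE. The lower bound uses non-Gaussian priors and a worst-case visiting order. It holds for tree-structured Markov random fields with a bounded number of values per node, where exact inference is easy. For $q$-valued nodes and arbitrary conditionally independent sensors, greedy planning obtains a fraction $1/(q+1)$, and for $q\ge4$ any constant fraction above $1/(q-1)$ is hard in the same sense.

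## 1. Introduction

A practical information planner makes two approximations. It replaces mutual information (MI) by an estimate, and it replaces the optimal policy by a greedy one. Zheng, Pacheco and Fisher (2018) study the first approximation and give deviation bounds for the reward at a single stage. Their measurement selection experiment visits the nodes of a tree-structured Markov random field (MRF) in a predetermined order and chooses a noisy linear projection at each node. That experiment uses a Gaussian prior, but their sample-based method is intended for models in which MI has no closed form. For such models two questions remain. How good is the whole plan compared with dynamic programming? Could another efficient planner offer a better guarantee?

The classical guarantees compare against *open-loop* plans, which fix all actions in advance. Submodularity gives a fraction $1-1/e$ for subset selection (Krause & Guestrin, 2005) and $1/2$ for sequential selection (Williams et al., 2007). Feedback has no value in linear Gaussian models, so these bounds suffice there. In general no constant fraction of the closed-loop optimum is guaranteed (Williams, 2007). Closed-loop guarantees have been proved under adaptive submodularity (Golovin & Krause, 2011), which MI need not satisfy. They have also been proved for finitely many hypotheses, with losses that depend on the number of hypotheses and on a separation parameter (Chen et al., 2015; Gan et al., 2021).

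On the negative side, Krause and Guestrin (2009) show that *exact* observation planning is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Partially observable control is PSPACE-hard and hard to approximate (Papadimitriou & Tsitsiklis, 1987; Lusena et al., 2001), but those reductions use designed rewards and actions that move the state. Golovin and Krause (2011) prove inapproximability of adaptive selection with a designed reward and a general prior. Here the reward is MI, actions only observe, and inference is tractable.

We answer both questions for linear sensors with Gaussian noise. The greedy planner loses a factor of at most $d$, the dimension of one node, regardless of the horizon, the number of actions and the dependence between nodes. Any smaller constant factor is PSPACE-hard to achieve. For two-dimensional nodes, as in Zheng et al., the classical fraction $1/2$ therefore holds for non-Gaussian priors against the closed-loop optimum, and it is the best fraction an efficient planner can guarantee unless BPP = PSPACE. To our knowledge both bounds are new. Complete proofs appear in the supplementary material.

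## 2. Closed-Loop Information Planning

We first specify the measurement model and then the planners to be compared. Logarithms are natural unless a base is shown.

### 2.1. Measurement Selection

Let $X$ be a latent variable. Stage $t=1,\dots,T$ concerns a *node* $X_t\in\mathbb R^d$, which is a fixed function of $X$ with $\mathbb E|X_t|^2<\infty$. The stage offers a finite *menu* of matrices $C_{t,a}$ with $d$ columns. Action $a_t$ produces

$$Y_t=C_{t,a_t}X_t+N_t, \tag{1}$$

where $N_t$ is fresh standard Gaussian noise. Whitening reduces any known nonsingular noise covariance to this case.

A policy $\pi$ chooses $a_t$ as a function of the history $H_{t-1}=(U,a_1,Y_1,\dots,a_{t-1},Y_{t-1})$, where $U$ is an independent random seed. Let $b_t$ be the posterior of $X_t$ given $H_{t-1}$. For $V\sim b$ write $I_{t,a}(b)=I(V;C_{t,a}V+N)$. The value of $\pi$ and the closed-loop optimum are

$$I(\pi)=I(X;H_T)=\sum_{t=1}^T\mathbb E_\pi I_{t,a_t}(b_t),\qquad \mathrm{OPT}=\sup_\pi I(\pi). \tag{2}$$

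### 2.2. Greedy and Sample-Based Planners

The greedy planner maximizes $I_{t,a}(b_t)$ at each stage and needs no knowledge of future nodes or menus. A sample-based planner instead maximizes an estimate $I_{t,a}(b_t)+\Delta_{t,a}$ computed from $H_{t-1}$. We allow the errors $\Delta_{t,a}$ to be biased and dependent, as they are when particles are reused.

An *efficient planner* is any randomized polynomial-time algorithm that receives the entire instance and then selects actions. It may read polynomially many bits of each observation.

## 3. Planner Properties

Our first result bounds the closed-loop optimum by the one-step rewards available along the trajectory of any policy.

**Proposition 1.** *In model (1) there are distributions $\xi_t$ over actions, each depending only on the menu at stage $t$, such that for every prior with finite second moments and every policy $\pi$,*

$$\mathrm{OPT}\le d\sum_{t=1}^T\mathbb E_\pi\sum_a\xi_t(a)\,I_{t,a}(b_t). \tag{3}$$

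*Consequently:*

1. *The greedy planner has value at least $\mathrm{OPT}/d$.*
2. *A sample-based planner has value at least $\mathrm{OPT}/d-\sum_t\mathbb E[\max_a\Delta_{t,a}-\min_a\Delta_{t,a}]$.*
3. *Drawing each $a_t$ independently from $\xi_t$ has value at least $\mathrm{OPT}/d$.*

*For $d\ge2$ the constant $d$ cannot be reduced, either for the greedy planner or for the best open-loop plan.*

The second statement turns single-stage error bounds into a guarantee for the whole plan. Errors add across stages, and a bias shared by all actions cancels. Conditioning on the order extends the guarantees to a random node sequence drawn independently of $X$.

The third statement shows that the same fraction is available without looking at the data. One might therefore expect lookahead to improve on it. Our main result rules this out in the worst case.

**Proposition 2.** *Fix $d\ge2$ and $1\le c<d$. Let every menu consist of the $d$ coordinate projections. Let the prior, given by rational probability tables, belong to either one of these classes:*

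- *(Trees.) A tree-structured MRF in which each node takes at most $\max(16,d+1)$ values in $\mathbb Z^d$. Each node is measured at most once, in an order specified by the instance.*
- *(Chains.) A finite Markov chain $X=(S_1,\dots,S_T)$, with $X_t\in\mathbb Z^d$ a function of $S_t$. The number of states is part of the input.*

*For each class, computing a number in $[\mathrm{OPT}/c,\mathrm{OPT}]$ is PSPACE-hard. If an efficient planner has value at least $\mathrm{OPT}/c$ throughout either class, then BPP = PSPACE.*

Message passing gives exact posteriors on these instances, and each greedy reward is a one-dimensional integral. Better inference or better reward estimation therefore cannot remove the obstruction. For coordinate menus $\xi_t$ is uniform, so the threshold $d$ is attained efficiently.

A similar threshold holds for arbitrary noise when the nodes are discrete.

**Proposition 3.** *Suppose each $X_t$ takes at most $q$ values. Replace (1) by arbitrary finite menus of channels $p_{t,a}(y\mid X_t)$, with fresh noise at each stage. Then the greedy planner has value at least $\mathrm{OPT}/(q+1)$ for every prior. For fixed $q\ge4$ and $1\le c<q-1$, both hardness conclusions of Proposition 2 hold for tree-structured priors in this model.*

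## 4. Construction of Hard Instances

The instances hide a key $K$, uniform on $\{1,\dots,d\}$. The early stages form a lock, which releases $K$ if the planner plays a certain game well. The remaining stages carry almost all of the information, and knowing $K$ multiplies their yield by about $d$. This outline follows the treasure hunt of Golovin and Krause (2011). The main difficulty is to verify an arbitrary game on a tree whose edges carry only a few bits.

**The game.** A 3-CNF formula has $n\ge1$ clauses, each on three distinct variables among $x_1,\dots,x_m$. The variables are set in order. Some are fair coins, and the rest are chosen by a player who sees all earlier values. Let $\nu(x)$ count the violated clauses, and let $\nu^*$ be the minimum of $\mathbb E\,\nu(x)$ over strategies. It is PSPACE-hard to distinguish

$$\text{YES: }\nu^*=0,\qquad\qquad \text{NO: }\nu^*\ge 1/2. \tag{4}$$

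Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992; Fürer et al., 1989). Encode the verifier's acceptance test in 3-CNF and let the player set the auxiliary variables last. Condon et al. (1997) give stronger forms of this statement.

**Cells.** A *discrete stage* has two actions, possibly identical, and an output in $\{0,1,2,3\}$. A *cell* is a sequence of discrete stages that guards a bit $z$ using its own independent randomness. Certain transcripts are called *open*. An open transcript determines $z$, while the likelihood of any other transcript does not depend on $z$. The cell has *value* $p$ if $p$ is the maximum opening probability for each fixed $z$, and a single policy attains it for both.

**The chain cell.** This cell uses the hidden-clause device of Papadimitriou and Tsitsiklis (1987). Draw a uniform clause $\Gamma$ and fair bits $r_1,r_2,r_3$. At stage $i\le m$, the bit $x_i$ is set by the action or by a coin, as in the game. The output is $(x_i,r_k)$ if this setting makes the $k$th literal of $\Gamma$ true. Otherwise it is $x_i$ together with a fresh fair bit. Further stages publish the index of $\Gamma$ and the three bits $z\oplus r_k$. The cell is open if $x$ satisfies $\Gamma$.

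**The tree cell.** A bounded node cannot store a clause index, so we let the *time* of a test select the clause. Draw fair bits $s,r_1,\dots,r_m$. A node holding $(z,s)$ has $m$ children, holding the pairs $(s,r_i)$. Put $w_{i,0}=r_i$ and $w_{i,1}=r_i\oplus s$. There are three kinds of stage.

- *Assignment $i$.* The bit $x_i$ is set as in the game, and the output is $(x_i,w_{i,x_i})$.
- *Leak $(i,\sigma)$.* With probability $\delta$ the stage fires and outputs $w_{i,1-\sigma}$. Otherwise it outputs a blank. Call the leak *useful* if $x_i=\sigma$. When it fires, a useful leak reveals $s$, and any other leak repeats a known bit.
- *Test $j$.* The action is a guess of $s$. With probability $\theta_j$ the test is *active*, and then it outputs $z$ for a correct guess and "wrong" for an incorrect one. An inactive test outputs a blank.

The assignments come first. They are followed by $J=8n$ slots, one for each clause and each pattern $\sigma\in\{0,1\}^3$. If the clause has variables $i_1,i_2,i_3$, its slot runs the three leaks $(i_k,\sigma_k)$, then a test, then the three leaks $(i_k,1-\sigma_k)$. Every completed slot thus contains exactly three useful leaks, whatever the assignment. The cell is open if some test outputs $z$.

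**Lemma 1.** *For either cell, with suitable $\delta$ and $\theta_j$, there are rationals $p_1\ge3/4$ and $0<\gamma\le1/2$ such that the value is $p_1$ in the YES case and at most $p_1-\gamma$ in the NO case. All parameters are computable in polynomial time, and $1/\gamma$ is polynomially bounded.*

**The lock.** We combine formula amplification (Valiant, 1984) with secret sharing (Benaloh & Leichter, 1988). A *window* is a single stage that shows its bit with probability $\kappa$, in which case it is open. Define read-once formulas on disjoint copies of cells and windows by

$$\Phi_0=\text{cell}\wedge\text{window},\qquad \Phi_{k+1}=(\Phi_k\vee\Phi_k)\wedge(\Phi_k\vee\Phi_k).$$

Give each of the $\ell=\lceil\log_2d\rceil$ bits encoding $K$ to the root of its own copy of $\Phi_k$. An OR gate copies its bit to both children. An AND gate draws a uniform pair whose XOR is its bit and passes one component to each child. The cells and windows are run one after another in depth-first order. Let $T_0$ be the total number of these stages.

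**Gaussian sensors.** For each discrete stage, draw potential outputs $o_1,o_2$ for its two actions and store them in a new leaf $X_t=\Lambda(o_1,o_2,\dots,o_2)\in\mathbb Z^d$. The planner reads one coordinate of this leaf with standard Gaussian noise.

**Lemma 2.** *Fix $d$ and $\eta>0$. In polynomial time one can choose $\kappa$, $\Lambda$ and $k=O(\log(1/\gamma))$ so that the following holds, with either discrete or Gaussian stages. In the YES case some policy names $K$ after the lock with probability at least $1-2\eta$. In the NO case no policy does so with probability above $1/d+\eta$.*

**The payoff.** For an integer $R$, append $L=R^3$ stages with nodes $X_t=\beta_te_K$. Here $e_K$ is a coordinate vector and the $\beta_t$ are independent Bernoulli variables of mean $\rho=R^{-2}$. Let $F(\pi)$ be the expected fraction of these stages at which $a_t=K$. A correct reading gains information of order $\rho$, but reveals only $O(\rho^2)$ about $K$.

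**Lemma 3.** *Suppose the stages preceding the payoff yield at most $G$ nats under every policy. Let $0<\eta\le1/7$ and $R\ge\max(2G/\eta,\eta^{-2})$.*

1. *Every policy satisfies $I(\pi)\le\frac R2(F(\pi)+\eta)$.*
2. *If some policy names $K$ before the payoff with probability at least $g$, then $\mathrm{OPT}\ge\frac R2(g-\eta)$.*
3. *If no rule names $K$ from the pre-payoff history of $\pi$ with probability above $g$, then $F(\pi)\le g+\eta$.*

## 5. Conclusion

For linear Gaussian sensors on a predetermined sequence of $d$-dimensional nodes, three worst-case ratios over priors all equal $d$. They are the loss from ignoring feedback, the loss from planning greedily, and, unless BPP = PSPACE, the loss from planning in polynomial time. Errors in estimated rewards enter the guarantee additively.

The hardness result does not cover Gaussian priors or uniformly random visiting orders. The guarantees concern MI with the full latent state, so they do not cover objectives that integrate out nuisance variables, such as the gene network objective of Zheng et al. Whether a random visiting order permits a better efficient planner is a natural next question.

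## Supplementary Material

### A. Proof of the Guarantees in Proposition 1

We use two classical results, paired as in Ball (1991).

*John's theorem* (John, 1948). If the unit ball is the minimum-volume ellipsoid containing an origin-symmetric convex body in $\mathbb R^r$, then the body contains unit vectors $u_i$ such that $\sum_i\omega_iu_iu_i^\top=\mathrm{Id}$ for some weights $\omega_i>0$. Taking traces gives $\sum_i\omega_i=r$.

*The geometric Brascamp–Lieb inequality* (Ball, 1989). For such vectors and weights, and any probability densities $f_i$ on $\mathbb R$,

$$\int_{\mathbb R^r}\prod_i f_i(u_i^\top z)^{\omega_i}\,dz\le1.$$

Take $f_i$ to be the density of $u_i^\top Z$. When the differential entropies are finite, nonnegativity of relative entropy gives the entropy form (Carlen & Cordero-Erausquin, 2009):

$$h(Z)\le\sum_i\omega_i\,h(u_i^\top Z). \tag{5}$$

**A measurement that dominates the menu.** Fix a stage and let $\mathcal K$ be the convex hull of $\bigcup_a\{C_a^\top v:|v|\le1\}$. Its span has dimension $r\le d$. A stage with $r=0$ yields only noise and can be absorbed into the seed, so assume $r\ge1$.

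Write the minimum-volume ellipsoid containing $\mathcal K$ within its span as the image of the unit ball of $\mathbb R^r$ under an injective map $B^\top$. Then $C_a=D_aB$ with $\|D_a\|_{\rm op}\le1$ for every $a$.

Apply John's theorem to the preimage of $\mathcal K$, which is the convex hull of $\bigcup_a\{D_a^\top v:|v|\le1\}$. Each $u_i$ is an extreme point of the unit ball, so it belongs to this union. Hence $u_i=D_{a(i)}^\top v_i$ for some action $a(i)$ and a vector $v_i$ that must have unit length. Set

$$\xi(a)=\frac1r\sum_{i:\,a(i)=a}\omega_i.$$

For scalar sensors this is an optimal design in the sense of Kiefer and Wolfowitz (1960).

Let $V\sim b$ have finite second moment, and put $Z=BV+W$ with $W$ an independent standard Gaussian vector. Given $V$, both $u_i^\top Z$ and $v_i^\top(C_{a(i)}V+N)$ have law $\mathcal N(u_i^\top BV,1)$. Subtract $h(W)=\sum_i\omega_ih(u_i^\top W)$ from (5) and apply data processing:

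$$I(V;Z)\le\sum_i\omega_iI(V;u_i^\top Z)\le d\sum_a\xi(a)I_a(b). \tag{6}$$

**Coupling all policies.** Let $Z_t=B_tX_t+W_t$, with independent standard Gaussian $W_t$. Generate the response to action $a$ as

$$Y_t=D_{t,a}Z_t+(\mathrm{Id}-D_{t,a}D_{t,a}^\top)^{1/2}W'_{t,a},$$

using further independent standard Gaussians $W'_{t,a}$. This reproduces (1). Let $U'$ collect the seed and all the $W'_{t,a}$. Under any policy, $H_t$ is a function of $(Z_{1:t},U')$, and $U'$ is independent of $(X,Z_{1:T})$. Data processing gives $\mathrm{OPT}\le I(X;Z_{1:T})$.

Now fix any policy $\pi$. Since conditioning reduces entropy,

$$h(Z_t\mid Z_{1:t-1})=h(Z_t\mid Z_{1:t-1},U')\le h(Z_t\mid H_{t-1}).$$

These entropies are finite because of the Gaussian noise and the moment assumption. The noise $W_t$ is independent of $(X,H_{t-1})$, so

$$I(X;Z_{1:T})=\sum_t\big[h(Z_t\mid Z_{1:t-1})-h(W_t)\big]\le\sum_tI(X_t;Z_t\mid H_{t-1}).$$

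Applying (6) to each posterior $b_t$ proves (3).

Statement 3 follows from (2) and (3). Statement 1 follows because a maximum is at least an average. For statement 2, the true reward of the selected action is within $\max_a\Delta_{t,a}-\min_a\Delta_{t,a}$ of the largest true reward. Tightness is proved in Section E. ∎

### B. Proof of Lemma 1

**Chain cell.** The extra bit shown at each assignment is fair and independent of $\Gamma$, $z$ and the preceding history. The assignment $x$ is therefore produced by a randomized strategy for the game and is independent of $\Gamma$. The opening probability is $1-\mathbb E\,\nu(x)/n$.

An open transcript identifies some $r_k$ and contains $z\oplus r_k$. In any other transcript no $r_k$ has been shown, so the likelihood does not depend on $z$. Take $p_1=1$ and $\gamma=1/(2n)$.

**Tree cell.** Only a successful test depends on $z$, which gives the required properties of transcripts. Put $\delta=1/(6J)$, and for $\sigma,\tau\in\{0,1\}^3$ define

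$$M(\sigma,\tau)=\prod_{k=1}^3\big(1-\delta\,\mathbf 1[\sigma_k=\tau_k]\big).$$

This matrix is the third tensor power of $\begin{pmatrix}1-\delta&1\\1&1-\delta\end{pmatrix}$, whose inverse has absolute row sums $1/\delta$. Thus $M$ is symmetric with row sums $(2-\delta)^3$, and $M^{-1}$ has absolute row sums $\delta^{-3}$.

Let $\nu_\Gamma(\tau)$ indicate that the values $\tau$ violate clause $\Gamma$. The vector $\lambda_\Gamma=\delta^3M^{-1}\nu_\Gamma$ has entries in $[-1,1]$, and

$$\sum_\sigma(4+\lambda_\Gamma(\sigma))M(\sigma,\tau)=4(2-\delta)^3+\delta^3\nu_\Gamma(\tau). \tag{7}$$

If slot $j$ has clause $\Gamma_j$ and pattern $\sigma^j$, define $\theta_j$ through its odds:

$$\alpha_j=\frac{\theta_j}{1-\theta_j}=\frac{4+\lambda_{\Gamma_j}(\sigma^j)}{J(1-\delta)^{3(j-1)}}.$$

Since $(1-\delta)^{3J}\ge1/2$, we have $3/J\le\alpha_j\le10/J$. The probability that no test is active is $P=\prod_j(1+\alpha_j)^{-1}$. As $J\ge8$,

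$$e^{-10}\le P\le(11/8)^{-8}<1/12.$$

The probability that test $j$ is the only active test is $P\alpha_j$.

Fix a policy and a value of $z$. Each observed share $w_{i,x_i}$ is a fair bit independent of $s$ and of the earlier history. Hence $x$ is produced by a randomized strategy for the game. It is fixed before any leak or test, so it is independent of which leaks fire and which tests are active. Write $x_\Gamma$ for its restriction to the variables of $\Gamma$. Given $x$, the probability that no useful leak fires before test $j$ is

$$(1-\delta)^{3(j-1)}M(\sigma^j,x_{\Gamma_j}).$$

On that event, if no earlier test was active, the history has the same likelihood for both values of $s$. The guess at test $j$ is then wrong with probability $1/2$.

The cell stays closed if no test is active, or if exactly one is active and its guess is wrong. These events are disjoint, so (7) gives

$$
\begin{aligned}
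\Pr(\text{closed})&\ge P+\frac P2\sum_j\alpha_j(1-\delta)^{3(j-1)}\,\mathbb E\,M(\sigma^j,x_{\Gamma_j})\\
&=P\left[1+\frac{(2-\delta)^3}4+\frac{\delta^3}{2J}\,\mathbb E\,\nu(x)\right].
\end{aligned}
$$

Equality holds for a policy that guesses $s$ whenever it is known. Indeed, a wrong guess at an active test reveals $s$, so such a policy always opens the cell when two tests are active. By (4), the lemma holds with

$$p_1=1-P\left[1+\frac{(2-\delta)^3}4\right]\ge\frac34,\qquad\gamma=\frac{P\delta^3}{4J}.$$

All these rationals have polynomial bit length. ∎

### C. Proof of Lemma 2

**Amplification.** One level of the formula maps an independent success probability $p$ to the increasing function $f(p)=p^2(2-p)^2$. With $\varphi=(3-\sqrt5)/2$ and $\varphi'=(3+\sqrt5)/2$,

$$f(p)-\varphi=(p-\varphi)\big[1+p(1-p)(\varphi'-p)\big].$$

The bracket exceeds $1.15$ on $[0.1,0.9]$. Moreover $f(p)\le0.4p$ for $p\le0.1$, and $1-f(p)\le0.2(1-p)$ for $p\ge0.9$.

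The number $\varphi/(p_1-\gamma/2)$ lies in $[0.38,0.77]$. Choose a rational $\kappa$ within $\gamma/20$ of it. Then

$$\kappa p_1\ge\varphi+\gamma/10,\qquad\kappa(p_1-\gamma)\le\varphi-\gamma/10.$$

After $k=O(\log(1/\gamma)+\log(\ell/\eta))$ iterations of $f$, the first number exceeds $1-\eta/\ell$ and the second is below $\eta/\ell$. The formulas have polynomial size.

**YES case.** Play every cell optimally. The leaves open independently, so all $\ell$ formulas are satisfied with probability at least $1-\eta$. The bit at a satisfied gate can be recovered from its satisfied children, and hence $K$ is determined.

**NO case.** Given all shared bits and the earlier history, each cell opens with probability at most $p_1-\gamma$ and each window with probability $\kappa$. The leaves are run consecutively, so their opening indicators can be coupled below independent indicators with these probabilities. The formulas are monotone. The probability that any of them is satisfied is therefore at most $\eta$.

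If a fixed set of leaves does not satisfy a formula, the joint law of their bits does not depend on the root bit. This follows by induction. At an unsatisfied OR gate, both children are unsatisfied and their subtrees use independent randomness. At an unsatisfied AND gate, one child reveals nothing about its bit, and the bit of the other child is uniform.

Fix the seed and a complete lock history in which no formula is satisfied. Given the leaf bits, the likelihood of this history is a product over cells and windows, and it depends only on the bits of the open leaves. Its expectation given $K$ is therefore the same for every value of $K$. The posterior of $K$ is uniform on such histories, so any guess succeeds with probability at most $1/d+\eta$.

**Gaussian stages.** Each new leaf is read only once. A policy for the Gaussian stages can thus be simulated exactly from discrete outputs, by scaling them and adding noise. The NO bound carries over. In the other direction, rounding recovers a discrete output except with probability $\Pr(|N|\ge\Lambda/2)\le4/\Lambda^2$. Any integer $\Lambda\ge2\sqrt{T_0/\eta}$ loses at most a further $\eta$ in the YES case. ∎

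### D. Proof of Lemma 3

Let $Q_0=\mathcal N(0,1)$ and $Q_1=(1-\rho)Q_0+\rho\,\mathcal N(1,1)$. Then

$$\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)=(e-1)\rho^2\le2\rho^2. \tag{8}$$

For part 1, recall that MI is at most the expected divergence of the likelihood from any reference law. At a payoff stage, the reference $Q_0$ gives

$$I(X;Y_t\mid H_{t-1})\le\tfrac12\,\mathbb E\big[\beta_t\mathbf 1[a_t=K]\big]=\tfrac\rho2\Pr(a_t=K).$$

Sum over stages, using $\rho L=R$ and $G\le\eta R/2$.

For part 2, read the guessed coordinate at every payoff stage. Since $K$ is a function of $X$,

$$I(X;Y_t\mid H_{t-1})\ge I(X;Y_t\mid H_{t-1},K)\ge g\,I(\beta_t;\beta_t+N).$$

The last MI equals $\rho/2-\mathrm{KL}(Q_1\|Q_0)$, which is at least $\frac\rho2(1-4\rho)$ by (8). Sum over stages and use $4\rho\le\eta$.

For part 3, compare with the process in which every payoff observation is independent $Q_0$ noise. In that process each payoff action is a randomized guess from the pre-payoff history, so the expected fraction of correct actions is at most $g$. By the chain rule and (8), the divergence of the true law of $(K,H_T)$ from its law in this process is at most $2\rho^2L=2/R$. Pinsker's inequality bounds the total variation distance by $R^{-1/2}\le\eta$. ∎

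### E. Proof of Proposition 2 and Tightness of Proposition 1

Fix a rational $\eta>0$ with $7\eta\le1/c-1/d$. Build the lock of Lemma 2. Each of its stages reads a four-valued quantity, so Lemma 3 applies with $G=T_0\log4$ and a polynomially bounded $R$. The instance is computable in polynomial time.

**Membership in the two classes.** With tree cells, every node other than the root $K$ is drawn from a table given a single parent. The root has $d$ values. The gate and cell nodes have at most four, the measured lock leaves at most sixteen, and the payoff leaves $d+1$. The values of unmeasured nodes can be encoded arbitrarily in $\mathbb Z^d$.

With chain cells, let $S_t$ record $K$, the bits and pairs along the path to the current formula leaf, the variables $(\Gamma,r_1,r_2,r_3)$ of the current cell, and $X_t$. During the payoff it records only $(K,X_t)$. The depth-first order makes this a Markov chain. The path has logarithmic length, so there are polynomially many states.

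**The gap.** In the YES case, Lemmas 2 and 3 give $\mathrm{OPT}\ge\frac R2(1-3\eta)$. In the NO case, every policy has $F(\pi)\le1/d+2\eta$, and therefore $\mathrm{OPT}\le\frac R2(1/d+3\eta)$. Since $(1-3\eta)/c>1/d+3\eta$, any number in $[\mathrm{OPT}/c,\mathrm{OPT}]$ decides (4).

**From a planner to a decision procedure.** Suppose an efficient planner $\pi$ always attains $\mathrm{OPT}/c$. In the YES case, part 1 of Lemma 3 forces

$$F(\pi)\ge\frac{1-3\eta}c-\eta\ge\frac1c-4\eta\ge\frac1d+3\eta.$$

In the NO case $F(\pi)\le1/d+2\eta$. Sample $X$ from the prior, run the planner on simulated observations, and record the fraction of payoff actions equal to $K$. The bits that the planner reads can be generated in polynomial time with exponentially small total variation error. Averaging $O(\eta^{-2})$ independent runs decides (4) with probability at least $2/3$. Hence BPP = PSPACE. ∎

**Tightness of Proposition 1.** Replace the lock by a single stage with node $\Lambda(K,K',\dots,K')$, where $K'$ is independent and uniform on $d+1$ consecutive integers. Use Lemma 3 with $G=\log(d+1)$.

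For large $\Lambda$, reading $K'$ yields more than $\log d$ nats, so the greedy planner reads $K'$ and learns nothing about $K$. Its value is at most $\frac R2(1/d+2\eta)$. Every open-loop plan has $F=1/d$ and satisfies the same bound. A policy that reads the first coordinate names $K$ with probability at least $1-\eta$, so $\mathrm{OPT}\ge\frac R2(1-2\eta)$. Letting $\eta\to0$ proves the claim. ∎

### F. Proof of Proposition 3

Run the greedy planner $\pi$ and an arbitrary policy $\pi^*$ on the same $X$, with independent seeds and noise. Let $\bar H_t=(H_t,H_t^*)$ be the pair of histories. The two observations at stage $t$ are independent given $(X,\bar H_{t-1})$, so

$$I(\pi^*)\le I(X;\bar H_T)\le\sum_t\big[I(X;Y_t\mid\bar H_{t-1})+I(X;Y_t^*\mid\bar H_{t-1})\big]. \tag{9}$$

Let $b_t$ be the greedy posterior. Define

$$Q_{t,a}=\sum_xb_t(x)\,p_{t,a}(\cdot\mid x),\qquad \psi_{t,a}(x)=\mathrm{KL}\big(p_{t,a}(\cdot\mid x)\,\|\,Q_{t,a}\big).$$

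Then $I_{t,a}(b_t)=\sum_xb_t(x)\psi_{t,a}(x)$ is a sum of at most $q$ nonnegative terms.

Use $Q_{t,a}$ as the reference law for action $a$ in both terms of (9). The first term is at most $\mathbb E\,\psi_{t,a_t}(X_t)=\mathbb E\,I_{t,a_t}(b_t)$. The second is at most

$$\mathbb E\,\psi_{t,a_t^*}(X_t)\le\mathbb E\sum_x\max_a\,b_t(x)\psi_{t,a}(x)\le q\,\mathbb E\max_aI_{t,a}(b_t).$$

Summing over $t$ gives $I(\pi^*)\le(q+1)I(\pi)$.

For hardness take $d=q-1$ and use the tree lock with discrete stages, attaching each stage to a fresh copy of the node that it reads. The key has $q-1$ values, all other lock nodes have at most four, and the payoff nodes have $q$. Lemmas 2 and 3 and the argument of Section E apply unchanged. ∎
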